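# How far beyond persistent homology? An optimal exponential lower bound for topological graph networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are routinely strengthened with persistent homology (PH), with higher-order cells, and with pooling. When a network may repeat these operations and build new cells out of what it has computed, the classical lower bound for the Weisfeiler–Leman (WL) hierarchy no longer applies. We determine how large such a network must be to recognize all graphs of bounded degree.

Our model allows unlimited depth and width, learned liftings and filtrations, and global and local PH in every dimension. If its coefficient fields omit some prime characteristic, as any finite list does, it needs size $2^{\Omega(n)}$ on connected $n$-vertex graphs of bounded degree. This matches exhaustive search, although isomorphism of these graphs is decidable in polynomial time. With all fields available at once, size $2^{n^{\Omega(1)}}$ is still necessary on general graphs. The proof uses high-dimensional expanders to show that each cell of a small network depends on few variables of a hidden linear system.

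## 1 Introduction

Persistent homology records how components and holes evolve along a filtration. On graphs, it supplies information that message passing misses, and the filtration can be learned [1]. Immonen, Souza and Garg [2] characterized the graphs separated by 0-dimensional PH under color-based filtrations. They used this to design a stronger descriptor, RePHINE. Later descriptors add Laplacian spectra [3] or message passing inside the filtration [4], and other models first lift the graph to a complex [5, 6]. Ballester and Rieck [7] compare PH with the WL hierarchy.

These constructions raise a common question. **Can some combination of lifting, pooling and persistence recognize every graph at a feasible size?**

For networks on tuples of vertices, the reference point is the linear lower bound of Cai, Fürer and Immerman (CFI) on the order of WL [8]. It does not settle our question. An equivariant procedure that creates cells out of cells can separate CFI graphs over ordered base graphs at polynomial size [9]. Such procedures are studied as choiceless computation [10] and as Deep WL [11].

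Only recently was choiceless polynomial time shown to be weaker than polynomial time [12], and this has been extended to rank operators and witnessed choice [13]. Both results are stated as separations from polynomial time. For arbitrary linear algebra over all fields, without new cells, no fixed order suffices [14, 15]. The lower bound on the order obtained there is sub-logarithmic.

We answer the question with a bound that is optimal up to the constant in the exponent.

| Coefficient fields | Graphs | Size needed to separate all pairs | Result |
|---|---|---|---|
| Any set omitting one prime characteristic | connected, bounded degree | at least $2^{\Omega(n)}$ | Theorem 1 |
| Any single field | connected, bounded degree | at most $2^{O(n)}$ | Theorem 2 |
| All fields together | arbitrary | at least $2^{n^{\Omega(1)}}$ | Theorem 3 |

*Table 1: Summary of the results. The lower bounds hold for infinitely many $n$.*

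**Our contributions** are the following.

- **(Optimal bound)** Adaptive topological networks with prescribed coefficients need exponential size, even to compute the independence number of bounded-degree graphs.
- **(All fields)** Choosing the coefficients after seeing the input does not bring the size down to quasi-polynomial.
- **(Technique)** We prove a support bound that is *linear* in the logarithm of the network size, using cosystolic expansion over arbitrary abelian groups.

The plan of bounding supports and then transferring supported objects comes from [9, 10]. We believe that [12] also obtains its supports from non-commuting symmetries, and we claim no priority for that device. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

Input graphs are finite, simple and uncolored. We write $\alpha(G)$ for the independence number of $G$ and $\mathbb Z_q$ for the integers modulo $q$.

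**States.** Fix an *order* $r\ge2$. A *state* is a finite set $\Omega$ of *cells*, together with a color $\chi(u)$ for every tuple $u$ of at most $r$ cells. A *re-indexing* of $u$ is a tuple $(u_{i_1},\dots,u_{i_h})$ with $h\le r$. In every state below, the color of a tuple determines its length, which of its entries coincide, and the colors of its re-indexings.

The *histogram* of a state counts the tuples of each color. In the initial state of a graph, the cells are the vertices, and tuples are colored by their pattern of equalities and adjacencies.

**Profiles.** To cover many descriptors at once, we give the network all the linear algebra from which they are computed. This follows the invertible-map test of Dawar and Holm [16].

**Definition 1 (Profile).** Let $\mathbb F$ be a field and $u$ a tuple. The *$\mathbb F$-profile* of $u$ consists of the spaces $\mathbb F[\Omega^j]$, for $0\le j\le r-|u|$, and the linear maps
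$$L^\gamma_{j,j'}:\mathbb F[\Omega^j]\to\mathbb F[\Omega^{j'}],\qquad a\mapsto\sum_{b\,:\,\chi(u,a,b)=\gamma}b,$$
for all colors $\gamma$ and all $j+j'\le r-|u|$. Two profiles are *isomorphic* if there are invertible linear maps, one for each $j$, that intertwine all corresponding maps $L^\gamma_{j,j'}$.

**Definition 2 (Adaptive topological network).** A network has an order $r$ and a nonempty set of coefficient fields. It starts from the initial state and performs steps of two kinds.

- **Refine.** The new color of $u$ lists, for every re-indexing $v$ of $u$, the old color of $v$ and the isomorphism class of its profile over each coefficient field.
- **Lift.** Choose $j<r$ and a set $Q$ of colors. For $a\in\Omega^j$, put $Q[a]=\{x\in\Omega:\chi(a,x)\in Q\}$. Add one new cell for each distinct set $Q[a]$. The new color of a tuple records which entries are new, all equalities, which old entries belong to which new entries, and the old color of the subtuple of old entries.

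An arbitrary function of the histograms seen so far selects the next step, or stops and returns an output. The *size* of a run is the largest value of $|\Omega|^r$ that it reaches.

Thus size counts only the tuples that carry features. Depth, feature dimension, precision and running time are free.

**Lemma 1 (Profiles determine persistence).** Suppose a fixed rule decides from $\chi(u,a)$ whether and when the entries of $a$ span a simplex, producing a filtered simplicial complex $\Sigma_u$. The filtration may be indexed by any poset. If $|u|+2(d+2)\le r$, then the isomorphism class of the $\mathbb F$-profile of $u$ determines the persistence modules of $\Sigma_u$ over $\mathbb F$ in degrees at most $d$.

The empty tuple gives global PH, and nonempty tuples give local PH. The model also contains the other usual ingredients.

- Ranks of diagonal maps count extensions of a tuple, so refinement includes message passing and higher-order WL.
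- For $r\ge4$, repeated refinement determines walk counts and reachability in every color-defined graph. It therefore determines Laplacian spectra, heat-kernel filtrations and RePHINE diagrams.
- Lifts create cliques, rings, ego-networks and ordered pairs. Taking $Q[a]$ to be the component of $a$ gives pooling. In particular, the operations that create vertices in Deep WL [11] are available.

## 3 The power of adaptive networks with prescribed coefficients

We first construct the hard pairs (Section 3.1). We then show that cells are local objects (Section 3.2), compare the runs on the two graphs (Section 3.3), and derive the bounds (Section 3.4). Appendix B contains all proofs.

### 3.1 Hard pairs from expanding complexes

Let $X$ be a simplicial complex with vertices $X_0$, oriented edges $X_1$ and oriented triangles $X_2$. We write $\partial$ and $\delta$ for boundary and coboundary, and $|\lambda|$ for the number of simplices on which a cochain $\lambda$ is nonzero. We use the following known result, discussed in Appendix A.

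**Fact 1 (Group-independent cosystolic expanders [17, 18]).** There are constants $\Delta$ and $0<\beta\le1$, and pure 2-dimensional complexes $X$ with arbitrarily large $m=|X_0|$, such that each vertex lies in at most $\Delta$ simplices and the following hold for every finite abelian group $A$.

- **(E0)** Every $U\subseteq X_0$ with $|U|\le m/2$ has at least $\beta|U|$ edges leaving it.
- **(E1)** Every $\lambda\in A^{X_1}$ differs from some cocycle on at most $|\delta\lambda|/\beta$ edges.
- **(E2)** Every cocycle $\lambda\in A^{X_1}$ with $|\lambda|\le\beta m$ is a coboundary.

Fix such an $X$ with $m$ large, and an integer $q\ge2$. Give each edge $e$ a variable $\eta_e\in\mathbb Z_q$ and each triangle $f$ a variable $b_f\in\mathbb Z_q$. Our graphs are conflict graphs, in the sense of [19], of a CFI-type system.

**Definition 3 (Conflict graphs).** Let $c\in\mathbb Z_q^{X_0}$. The vertices of $G_c$ are the triples $(v,\eta,b)$, where $v\in X_0$ and $(\eta,b)$ assigns values to the edges and triangles containing $v$, subject to $(\partial\eta)(v)=c(v)$. Two vertices are adjacent if they give different values to a common variable.

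The triangle variables appear in no equation. Their purpose is to create symmetries. Let $K=\partial(\mathbb Z_q^{X_2})$ be the group of boundaries. For $\kappa\in K$ and $f\in X_2$, define
$$\tau_\kappa:\eta\mapsto\eta+\kappa,\qquad \sigma_f:\eta\mapsto\eta+b_f\,\partial f,\qquad \rho_f:b_f\mapsto b_f+1.$$
Each map acts on the variables present in a triple and leaves the other coordinates unchanged.

**Lemma 2 (The graphs and their symmetries).** Suppose $\sum_v c(v)\ne0$.

1. The graphs $G_0$ and $G_c$ are connected and have maximum degree at most $\Delta q^\Delta$. They have the same number $n$ of vertices, with $m\le n\le mq^\Delta$. Moreover, $\alpha(G_0)=m>\alpha(G_c)$.
2. The maps above are automorphisms of both graphs. Each $\tau_\kappa$ commutes with all of them, and the $\sigma_f$ commute with each other. We have $\sigma_f\rho_g=\rho_g\sigma_f$ for $f\ne g$, and
$$\sigma_f\rho_f=\tau_{\partial f}\,\rho_f\sigma_f. \tag{1}$$

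From now on, $c$ has nonzero sum. Let $\Gamma$ be the group generated by these automorphisms of $G_0$. Network steps respect isomorphisms, so $\Gamma$ acts on every state in the run on $G_0$. Likewise, $K$ acts through $\tau$ on every state of both runs. All these actions preserve colors.

### 3.2 Cells as local objects

A set $S\subseteq X_1$ *supports* a cell $x$ if every $\kappa\in K$ that vanishes on $S$ fixes $x$. A cell may be assembled from all vertices of the graph, through any number of lifts. The next lemma bounds its support nonetheless.

**Lemma 3 (Few cells imply small supports).** If $\Gamma$ acts on a set of at most $N$ elements, then each element is supported by at most $(2/\beta)\log_2N$ edges.

Call $S\subseteq X_1$ *small* if $|S|\le\beta m/4$. Delete a small set $S$ from the 1-skeleton of $X$. By (E0), the components with at most $m/2$ vertices contain at most $2|S|/\beta\le m/2$ vertices in total. Hence there is a unique component with more than $m/2$ vertices, which we call the *giant*. Define
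$$Y_S=\{y\in\mathbb Z_q^{X_1}:\ \partial y=c\text{ outside the giant of }X-S\}.$$
A chain in $Y_S$ acts as an isomorphism from $G_0$ to $G_c$ as far as $S$ can tell.

**Lemma 4 (Local translations).** Let $S\subseteq T$ be small.

1. The set $Y_S$ is nonempty, contains $Y_T$, and is invariant under adding elements of $K$.
2. For $y,y'\in Y_S$, there is $\kappa\in K$ with $y'=y+\kappa$ on $S$.
3. Every $y\in Y_S$ agrees on $S$ with some element of $Y_T$.

We refer to part 3 as *extending $y$ from $S$ to $T$*.

### 3.3 Aligned runs

Fix a number $s$ with
$$\Delta\le s\qquad\text{and}\qquad 2rs\le\beta m/4. \tag{2}$$

**Definition 4 (Alignment).** Let $(\Omega,\chi)$ and $(\Omega',\chi')$ be states of $G_0$ and $G_c$. An *alignment* gives each $x\in\Omega$ a support $S(x)$ of size at most $s$, constant on $K$-orbits, and a cell $\varphi_y(x)\in\Omega'$ for each $y\in Y_{S(x)}$. For a tuple $u$, let $S(u)$ be the union of the supports of its entries. We require:

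- **(a)** The cell $\varphi_y(x)$ depends on $y$ only through $y|_{S(x)}$, and $\varphi_{y+\kappa}(x)=\varphi_y(\kappa x)=\kappa\varphi_y(x)$ for all $\kappa\in K$.
- **(b)** We have $\chi'(\varphi_y(u))=\chi(u)$ whenever $|u|\le r$ and $y\in Y_{S(u)}$.
- **(c)** Every cell of $\Omega'$ has the form $\varphi_y(x)$.

**Lemma 5 (Aligned states look alike).** The initial states of $G_0$ and $G_c$ are aligned. Aligned states have equal histograms.

It remains to show that both kinds of step preserve alignment.

**Lemma 6 (Lifting preserves alignment).** Apply the same lift to two aligned states. If the new state of $G_0$ has at most $2^{\beta s/2}$ cells, then the new states are aligned.

For refinement we use semisimplicity, as Dawar, Grädel and Pakusa did for CFI structures [20].

**Lemma 7 (Profiles agree in coprime characteristic).** Consider aligned states, a tuple $u$, and $y_0\in Y_{S(u)}$. If $q\ne0$ in $\mathbb F$, then $u$ and $\varphi_{y_0}(u)$ have isomorphic $\mathbb F$-profiles.

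### 3.4 Bounds on the expressivity of adaptive networks

These lemmas give our main result.

**Theorem 1 (Exponential size is necessary).** For every prime $\ell$, there are constants $D$ and $\varepsilon>0$ with the following property. For infinitely many $n$, there are connected $n$-vertex graphs $G$ and $G'$ of maximum degree at most $D$ such that:

1. $\alpha(G)\ne\alpha(G')$;
2. every network, of any order, that has no coefficient field of characteristic $\ell$ and has size at most $2^{\varepsilon n}$ on $G$ returns the same output on $G$ and $G'$.

The pair does not depend on the network, so training on the pair itself cannot help. Taking $\ell=3$ covers real spectral features together with PH over $\mathbb F_2$.

**Theorem 2 (Exponential size is sufficient).** For every $D$ and every coefficient field, a network of order 4 and size $2^{O(n)}$ separates all non-isomorphic connected $n$-vertex graphs of maximum degree at most $D$.

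Isomorphism of bounded-degree graphs is decidable in polynomial time [21]. The exponential cost in Theorem 1 therefore comes from the way these networks compute, and the bound needs no complexity assumption.

## 4 Going beyond prescribed coefficients

Theorem 1 hides a linear system in a characteristic that the network does not use. A network could respond by using every field. We now choose $q$ and $c$ so that this also fails. Lichter [14] introduced the use of a prime-power modulus for this purpose. Our parameters come from a pigeonhole design, of the kind used in Nullstellensatz lower bounds by Beame and Riis [22].

By (E0) and the separator theorem of [23], the 1-skeleton of $X$ has a complete minor on $3p-2$ branch sets for some prime $p=\Theta(m^{1/3})$; see Appendix A. Call $2p-1$ of the branch sets *pigeons* and the other $p-1$ *holes*. Choose a root $v_i$ in each branch set $i$, and put
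$$q=p^2,\qquad c=\sum_{\text{holes }j}v_j-\sum_{\text{pigeons }i}v_i. \tag{3}$$
The total charge is $-p$, which is nonzero in $\mathbb Z_q$. However, the numbers of pigeons and holes agree modulo $p$. This lets us average local translations consistently in characteristic $p$.

**Lemma 8 (Profiles agree in characteristic $p$).** Let $q$ and $c$ be as in (3), let $m$ be sufficiently large, and assume (2) and $rs\le p/2$. Then the conclusion of Lemma 7 also holds for fields of characteristic $p$.

**Theorem 3 (All fields together do not suffice).** There is $\varepsilon>0$ such that, for infinitely many $n$, there are connected $n$-vertex graphs $G$ and $G'$ with $\alpha(G)\ne\alpha(G')$ and the following property. Every network, of any order and with any coefficient fields, that has size at most $2^{n^\varepsilon}$ on $G$ returns the same output on $G$ and $G'$.

## 5 Conclusion, Broader Impact, and Limitations

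Richer descriptors and liftings separate more graphs. With prescribed coefficients, however, no combination covered by Definition 2 becomes complete at subexponential size, even on graphs of bounded degree. A complete and efficient architecture must use an operation outside this model.

Three such operations are symmetry breaking by random features or vertex indices, filtrations supplied by an external canonization algorithm, and homology with integer coefficients. Theorems 1 and 3 do not cover them. For integer methods, Gkantzounis [24] shows that no fixed level of the cohomological test is complete. We did not obtain an exponential size bound in that setting. The exponent in Theorem 3 is small and has not been optimized. Finally, our bounds concern the worst case and do not predict accuracy on particular datasets.

## References

[1] M. Horn, E. De Brouwer, M. Moor, Y. Moreau, B. Rieck, K. Borgwardt. Topological graph neural networks. ICLR, 2022.

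[2] J. Immonen, A. H. Souza, V. Garg. Going beyond persistent homology using persistent homology. NeurIPS, 2023.

[3] M. Ji, A. H. Souza, V. Garg. Graph persistence goes spectral. 2025.

[4] J. L. Franco, A. Q. Moura, M. Ponti, A. Souza. Message-passing graph persistence. arXiv:2611.06801, 2026.

[5] C. Bodnar et al. Weisfeiler and Lehman go cellular: CW networks. NeurIPS, 2021.

[6] Y. Verma, A. H. Souza, V. Garg. Topological neural networks go persistent, equivariant, and continuous. ICML, 2024.

[7] R. Ballester, B. Rieck. On the expressivity of persistent homology in graph learning. arXiv:2302.09826.

[8] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[9] A. Dawar, D. Richerby, B. Rossman. Choiceless polynomial time, counting and the Cai–Fürer–Immerman graphs. Ann. Pure Appl. Logic, 2008.

[10] A. Blass, Y. Gurevich, S. Shelah. Choiceless polynomial time. Ann. Pure Appl. Logic, 1999.

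[11] M. Grohe, P. Schweitzer, D. Wiebking. Deep Weisfeiler Leman. SODA, 2021.

[12] OpenAI. Choiceless polynomial time with counting does not capture polynomial time. Preprint, github.com/openai/math, 2026.

[13] A Lean-verified proof that CPT+WSC+Rank is a proper subset of PTIME. arXiv:2612.21673, 2026.

[14] M. Lichter. Separating rank logic from polynomial time. J. ACM, 2023.

[15] A. Dawar, E. Grädel, M. Lichter. Limitations of the invertible-map equivalences. arXiv:2109.07218.

[16] A. Dawar, B. Holm. Pebble games with algebraic rules. Fundam. Inform., 2017.

[17] T. Kaufman, D. Mass. Unique-neighbor-like expansion and group-independent cosystolic expansion. ISAAC, 2021.

[18] Y. Dikstein, I. Dinur. Coboundary and cosystolic expansion without dependence on dimension or degree. RANDOM, 2024.

[19] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. J. ACM, 1996.

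[20] A. Dawar, E. Grädel, W. Pakusa. Approximations of isomorphism and logics with linear-algebraic operators. ICALP, 2019.

[21] E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. J. Comput. Syst. Sci., 1982.

[22] P. Beame, S. Riis. More on the relative strength of counting principles. In *Proof Complexity and Feasible Arithmetics*, AMS, 1998.

[23] N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. J. Amer. Math. Soc., 1990.

[24] A. Gkantzounis. Cohomological $k$-equivalence does not capture graph isomorphism. arXiv:2611.26672, 2026.

[25] T. Kaufman, D. Kazhdan, A. Lubotzky. Isoperimetric inequalities for Ramanujan complexes and topological expanders. Geom. Funct. Anal., 2016.

[26] S. Evra, T. Kaufman. Bounded degree cosystolic expanders of every dimension. STOC, 2016.

# Supplementary material

## A Expanding complexes

**Duality.** We pair cochains and chains over $\mathbb Z_q$ by $\langle\lambda,y\rangle=\sum_e\lambda(e)y(e)$. Then $(\delta\lambda)(f)=\langle\lambda,\partial f\rangle$. Hence the cocycles are exactly the cochains that annihilate $K$, and coboundaries annihilate all cycles. By duality for finite abelian groups, every subgroup of $\mathbb Z_q^S$ equals its double annihilator.

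**The source of Fact 1.** Bounded-degree cosystolic expanders over $\mathbb F_2$ were obtained in [25, 26] as skeleta of Ramanujan complexes. The versions in [17, 18] have constants independent of the coefficient group, which Lemma 3 needs. These works use weighted norms. In a pure complex of bounded degree, every weight is within a constant factor of $1/m$, which gives (E1) and (E2) in our unweighted form. Property (E0) is edge expansion of the 1-skeleton.

**Complete minors.** By [23], an $m$-vertex graph with no complete minor of order $h$ has a vertex partition $(U,U',Z)$ with no edges between $U$ and $U'$, such that $|U|,|U'|\le2m/3$ and $|Z|\le h^{3/2}m^{1/2}$.

Consider such a partition of $X$. If $|Z|\le m/6$, the smaller of $U$ and $U'$ has between $m/6$ and $m/2$ vertices, so (E0) gives $\Delta|Z|\ge\beta m/6$. Thus $|Z|\ge\beta m/(6\Delta)$ in every case. It follows that $X$ has a complete minor of some order $h=\Theta(m^{1/3})$. Bertrand's postulate gives a prime $p=\Theta(h)$ with $3p\le h$.

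## B Proofs

### B.1 Proof of Lemma 1: Profiles determine persistence

Simplicial homology is computed, naturally in the complex, by ordered chains. In degree $i$, their basis consists of the $(i+1)$-tuples, with repetitions allowed, whose entries span a simplex. Degrees at most $d$ involve tuples of length $j\le d+2$.

At each filtration index, the coordinate projection of $\mathbb F[\Omega^j]$ onto the chain group is a sum of diagonal maps $L^\gamma_{j,j}$. The entries of the boundary matrix depend only on equality patterns, so it is a fixed linear combination of the maps $L^\gamma_{j,j-1}$. An isomorphism of profiles therefore commutes with boundaries and with all these projections. It induces an isomorphism of the persistence modules. ∎

### B.2 Proof of Lemma 2: The graphs and their symmetries

**Part 1.** The triples over a fixed $v$ form a nonempty clique of size at most $q^\Delta$, and this size does not depend on $c$. Triples over distinct $v,v'$ share variables only if $vv'$ is an edge. This gives the bounds on size and degree. Each edge lies in a triangle, whose variable is unconstrained, so the cliques over its endpoints are joined. Since $X$ is connected, so are both graphs.

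An independent set has at most one triple over each $v$. It has size $m$ exactly when its triples combine into a global assignment with $\partial\eta=c$. The zero assignment works for $G_0$. No assignment works for $G_c$, because the coordinates of $\partial\eta$ sum to zero.

**Part 2.** If $v\notin f$, then $\sigma_f$ is the identity over $v$. If $v\in f$, then $b_f$ is available over $v$. So all three maps are defined, and they preserve the equation at $v$ because $\partial\partial=0$.

The variables shared by adjacent $v,v'$ are those of the edge $vv'$ and of the triangles containing it. Each map transforms the values of these variables by a bijection that involves no other variable. It therefore preserves agreement and disagreement, and is an automorphism.

Finally, $\sigma_f\rho_f$ adds $(b_f+1)\partial f$ to $\eta$, whereas $\rho_f\sigma_f$ adds $b_f\,\partial f$. This proves (1). The other relations follow directly from the definitions. ∎

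### B.3 Proof of Lemma 3: Few cells imply small supports

Let $\Gamma$ act on $\Omega$, with $|\Omega|\le N$. Fix $x\in\Omega$, let $K_x$ be its stabilizer in $K$, and let $\Lambda\subseteq\mathbb Z_q^{X_1}$ be the annihilator of $K_x$.

**Step 1: $|\delta\lambda|\le\log_2N$ for every $\lambda\in\Lambda$.** The character $\theta(\kappa)=\exp(2\pi i\langle\lambda,\kappa\rangle/q)$ is trivial on $K_x$. It therefore occurs in the permutation representation on the orbit $Kx$, so
$$W=\{w\in\mathbb C[\Omega]:\ \kappa w=\theta(\kappa)w\text{ for all }\kappa\in K\}$$
is nonzero. Since $K$ is central in $\Gamma$, the space $W$ is $\Gamma$-invariant. Choose a common eigenvector $w\in W$ of the commuting maps $\sigma_f$.

For $R\subseteq\operatorname{supp}\delta\lambda$, let $w_R=\prod_{f\in R}\rho_f\,w$. By Lemma 2, this is again a common eigenvector. Its $\sigma_f$-eigenvalue is that of $w$, multiplied by $\theta(\partial f)\ne1$ if $f\in R$ and unchanged otherwise. Distinct sets $R$ thus give distinct joint eigenvalues, and the $w_R$ are linearly independent. Hence $2^{|\delta\lambda|}\le N$.

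**Step 2: the coboundaries have a small joint support.** Let $R^*=\bigcup_{\lambda\in\Lambda}\operatorname{supp}\delta\lambda$. For $f\in R^*$, the homomorphism $\lambda\mapsto(\delta\lambda)(f)$ is nonzero on at least half of $\Lambda$. Averaging Step 1 over $\Lambda$ gives $|R^*|\le2\log_2N$.

**Step 3: one edge set serves all of $\Lambda$.** Take the coefficient group $A=\mathbb Z_q^\Lambda$ and the $A$-valued cochain $e\mapsto(\lambda(e))_{\lambda\in\Lambda}$. Its coboundary has support $R^*$. By (E1), it agrees with a cocycle outside a set $S$ of at most $|R^*|/\beta$ edges.

Thus every $\lambda\in\Lambda$ is a cocycle plus a cochain supported on $S$. If $\kappa\in K$ vanishes on $S$, then both summands annihilate $\kappa$. So $\kappa$ lies in the annihilator of $\Lambda$, which is $K_x$. ∎

### B.4 Proof of Lemma 4: Local translations

**Part 1.** Choose a vertex $v$ in the giant of $X-S$. Since $X$ is connected, there is a chain with boundary $c-\big(\sum_w c(w)\big)v$, and it lies in $Y_S$. The giant of $X-T$ is contained in that of $X-S$, so $Y_T\subseteq Y_S$. Adding an element of $K$ does not change the boundary.

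**Part 2.** The 0-chain $\partial(y'-y)$ has sum zero and is supported in the giant of $X-S$. It is therefore the boundary of a chain $g$ that vanishes on $S$. Then $z=y'-y-g$ is a cycle equal to $y'-y$ on $S$.

Let $\lambda$ be a cochain supported on $S$ that annihilates $K$. It is a cocycle with $|\lambda|\le\beta m$, so it is a coboundary by (E2). Hence it annihilates $z$. Taking double annihilators in $\mathbb Z_q^S$ gives $z|_S\in K|_S$.

**Part 3.** Take any element of $Y_T\subseteq Y_S$ and correct it on $S$ by an element of $K$, using part 2. ∎

### B.5 Proof of Lemma 5: Aligned states look alike

**Initial states.** For $x=(v,\eta,b)$, let $S(x)$ be the set of edges at $v$, and put $\varphi_y(x)=(v,\eta+y,b)$. The vertex $v$ is isolated in $X-S(x)$, so $(\partial y)(v)=c(v)$ for $y\in Y_{S(x)}$. Hence $\varphi_y(x)$ is a vertex of $G_c$. Conditions (a) and (c) are immediate. Adding the same $y$ to several triples preserves equality and conflict, which gives (b).

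**Orbits and blocks.** Consider any alignment and a $K$-orbit $O\subseteq\Omega$, with common support $S(O)$. For $y\in Y_{S(O)}$, condition (a) shows that $O'=\varphi_y(O)$ is an orbit. By Lemma 4(2), it does not depend on $y$. Colors record equality, so (b) shows that $\varphi_y:O\to O'$ is a bijection.

Applying (b) with one $y$ for two orbits shows that distinct orbits have disjoint images. With (c), this makes $O\mapsto O'$ a bijection between the orbits of the two states.

A *block* is a product $B=O_1\times\dots\times O_j$ of $j\le r$ orbits. Write $S(B)=\bigcup_iS(O_i)$ and $B'=O_1'\times\dots\times O_j'$. Every $y\in Y_{S(B)}$ gives a color-preserving, $K$-equivariant bijection $\varphi_y:B\to B'$. The blocks partition the tuples, so the histograms agree. ∎

### B.6 Proof of Lemma 6: Lifting preserves alignment

Write $Q[a]$ and $Q'[a']$ for the sets formed in the two states. Every edge set below has size at most $2rs$, so it is small by (2).

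We first claim that, for $a_1,a_2\in\Omega^j$ and $y\in Y_{S(a_1)\cup S(a_2)}$,
$$Q[a_1]=Q[a_2]\iff Q'[\varphi_y(a_1)]=Q'[\varphi_y(a_2)]. \tag{4}$$
Fix an orbit $O\subseteq\Omega$ and extend $y$ to include $S(O)$. This does not change $\varphi_y(a_i)$. By (b), the resulting bijection $O\to O'$ maps $Q[a_i]\cap O$ onto $Q'[\varphi_y(a_i)]\cap O'$ for both $i$. Doing this for each orbit proves (4).

**Definition of the alignment.** Keep the alignment on old cells. By Lemma 3, each new cell $z$ has a support $S(z)$ of size at most $s$. Since $K$ is abelian, we may choose it constant on orbits.

Given $y\in Y_{S(z)}$, choose $a$ with $z=Q[a]$. Extend $y$ from $S(z)$ to some $\tilde y\in Y_{S(z)\cup S(a)}$, and set
$$\varphi_y(z)=Q'[\varphi_{\tilde y}(a)].$$

**Independence of the choices.** Let $(a_1,y_1)$ and $(a_2,y_2)$ be two choices of $(a,\tilde y)$. Extend each $y_i$ from $S(z)\cup S(a_i)$ to $T=S(z)\cup S(a_1)\cup S(a_2)$. By Lemma 4(2), we have $y_2=y_1+\kappa$ on $T$ for some $\kappa\in K$.

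This $\kappa$ vanishes on $S(z)$, so $Q[\kappa a_2]=\kappa z=z=Q[a_1]$. By (a) and (4),
$$Q'[\varphi_{y_2}(a_2)]=Q'[\varphi_{y_1}(\kappa a_2)]=Q'[\varphi_{y_1}(a_1)].$$

**Condition (a).** The definition uses only $y|_{S(z)}$. The two identities follow from those for $a$, because $Q[\kappa a]=\kappa Q[a]$ and $Q'[\kappa a']=\kappa Q'[a']$.

**Condition (b).** The colors of old subtuples are already preserved, so it suffices to check pairs of entries. For two new cells, extend $y$ to include the supports of tuples defining them, and apply (4). For a new cell $Q[a]$ and an old cell $x$, extend $y$ to include $S(a)$. Membership is then preserved by the old condition (b), applied to $(a,x)$.

**Condition (c).** Let $z'=Q'[a']$ be new. By Section B.5, we have $a'=\varphi_y(a)$ for some $a$ and some $y\in Y_{S(a)}$. Put $z=Q[a]$ and extend $y$ to include $S(z)$. Then $\varphi_y(z)=z'$. ∎

### B.7 Proof of Lemma 7: Profiles agree in coprime characteristic

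Put $S_0=S(u)$ and $u'=\varphi_{y_0}(u)$. For blocks $B_1,B_2$ of total length at most $r-|u|$, let $L:\mathbb F[B_1]\to\mathbb F[B_2]$ be the corresponding part of a map in the profile of $u$. Let $L'$ be its counterpart for $u'$. If $y\in Y_{S_0\cup S(B_1)\cup S(B_2)}$ agrees with $y_0$ on $S_0$, then (b) gives
$$\varphi_y\,L=L'\,\varphi_y. \tag{5}$$
This holds over every field. We must turn these local intertwiners into one that works for all blocks.

By the Noether–Deuring theorem, finite-dimensional representations of a quiver that become isomorphic over a field extension are already isomorphic. We may therefore assume that $\mathbb F$ is algebraically closed.

Let $K_0=\{\kappa\in K:\kappa|_{S_0}=0\}$. Its order is invertible in $\mathbb F$. So, for every block $B$ of length at most $r-|u|$, the space $\mathbb F[B]$ is the direct sum of its eigenspaces $\mathbb F[B]_\theta$ over the characters $\theta$ of $K_0$. Since $K_0$ fixes $u$, each $L$ respects these decompositions.

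For each character $\theta$ that occurs, fix one such block $B_\theta$ in which it occurs. Put $S_\theta=S_0\cup S(B_\theta)$, which has size at most $rs$, and fix an extension $y_\theta\in Y_{S_\theta}$ of $y_0$. If $\kappa\in K$ vanishes on $S_\theta$, then it lies in $K_0$ and fixes $B_\theta$ pointwise. Hence $\theta(\kappa)=1$.

Define $\Psi$ on $\mathbb F[B]_\theta$ to be $\varphi_y$, where $y$ is any extension of $y_\theta$ to $S_\theta\cup S(B)$. Two extensions differ on this set by some $\kappa\in K$ that vanishes on $S_\theta$. Such a $\kappa$ acts on $\mathbb F[B]_\theta$ as $\theta(\kappa)=1$, so $\Psi$ is well defined.

Each $\varphi_y$ is an equivariant bijection. Hence $\Psi$ maps $\mathbb F[B]_\theta$ isomorphically onto $\mathbb F[B']_\theta$, and $\mathbb F[B]$ isomorphically onto $\mathbb F[B']$.

Finally, given $B_1,B_2$ and $\theta$, extend $y_\theta$ to $S_\theta\cup S(B_1)\cup S(B_2)$, which has size at most $2rs$. This single extension computes $\Psi$ on both $\theta$-eigenspaces. So (5) gives $\Psi L=L'\Psi$. ∎

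### B.8 Proof of Theorem 1: Exponential size is necessary

Take $q=\ell$, and let $c$ be $1$ at one vertex and $0$ elsewhere. Put
$$G=G_0,\qquad G'=G_c,\qquad D=\Delta\ell^\Delta,\qquad \varepsilon=\frac{\beta^2}{16\,\ell^\Delta}.$$
Lemma 2 gives connectivity, the degree bound and statement 1.

Let $N$ be the largest number of cells in the run on $G$, and suppose $N^r\le2^{\varepsilon n}$. Then $r\log_2N\le\beta^2m/16$. Set $s=(2/\beta)\log_2N$. We have $2rs\le\beta m/4$. Since $N\ge m$, we also have $s\ge\Delta$ for large $m$. Thus (2) holds.

We show by induction that the two runs are aligned at every step. This holds initially by Lemma 5. While the runs are aligned, their histograms agree, so they select the same next step.

A lift preserves alignment by Lemma 6. For a refinement, take a tuple $u$ and $y\in Y_{S(u)}$. Each re-indexing $v$ of $u$ has the same old color as $\varphi_y(v)$. By Lemma 7, they also have isomorphic profiles over every coefficient field. So (b) holds for the new colors, while (a) and (c) are unaffected.

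The runs therefore stop together and return the same output. ∎

### B.9 Proof of Theorem 2: Exponential size is sufficient

A *traversal* is a sequence of distinct vertices in which each vertex after the first is an unvisited neighbor of the earliest listed vertex that still has one. There are at most $nD^{t-1}$ traversals of length $t$. In a connected graph, each extends to length $n$.

At order 4, a refinement tells each tuple of length at most two how many one-cell extensions it has of each color. The network can therefore evaluate three-variable first-order formulas over the current colors.

It builds one cell per traversal, one length at a time. Traversals of length one are the singletons. Suppose that $w$ represents a traversal, and that the color of $(w,v)$ determines the position of the vertex $v$ in it, if any. Three variables suffice to decide whether $v$ may come next. A lift with $j=2$ then creates $\{w,v\}$ for every permitted extension, and possibly the empty set. Positions in the new traversals are again definable with three variables.

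At length $n$, further refinements make the color of each traversal determine the adjacency matrix in its order. The set of these matrices is a complete isomorphism invariant, and the network outputs it. The number of cells is $O(n^2D^n)$, so the size is $2^{O(n)}$. ∎

### B.10 Proof of Lemma 8: Profiles agree in characteristic $p$

**Step 1: consistent weights on matchings.** Let $J$ be a set of at most $p/2$ pigeons and holes. Let $\mathcal M_J$ be the set of matchings between pigeons and holes that cover $J$ and in which every pair meets $J$. Define
$$w(M)=\frac{(-1)^{|M|}}{|M|!}\in\mathbb F_p^\times.$$
For $J\subseteq J'$, a matching in $\mathcal M_{J'}$ *restricts* to $\mathcal M_J$ by keeping the pairs that meet $J$. We claim that, for $M\in\mathcal M_J$,
$$\sum_{M'\in\mathcal M_{J'}\text{ restricting to }M}w(M')=w(M). \tag{6}$$

It suffices to treat $J'=J\cup\{i\}$. If $M$ covers $i$, then the only term is $M'=M$. Otherwise, $M'$ pairs $i$ with an uncovered element on the other side. Both sides have size $-1$ modulo $p$, so the number of choices is $-(|M|+1)$ modulo $p$. Each has weight $-w(M)/(|M|+1)$, which proves (6).

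**Step 2: matchings give local translations.** Fix a spanning tree in each branch set, and one *link* edge between each pigeon and each hole. Let $\pi_{ij}$ be the path from $v_i$ to $v_j$ through the two trees and their link, viewed as a chain. Thus $\partial\pi_{ij}=v_j-v_i$.

A tree edge is *owned* by its branch set, and a link is owned by its pigeon. For an edge set $T$ with $|T|\le p/2$, let $J(T)$ be the set of owners of its edges. If $i,j\notin J(T)$, then $\pi_{ij}$ vanishes on $T$. For large $m$, the set $T$ is small.

Given $M\in\mathcal M_{J(T)}$, extend it to a matching $M^+$ covering all holes, and put
$$y_M=\sum_{ij\in M^+}\pi_{ij}.$$
The added pairs avoid $J(T)$, so $y_M|_T$ does not depend on the extension. For the same reason, if $T_0\subseteq T$, then $y_M|_{T_0}$ depends only on the restriction of $M$ to $J(T_0)$.

We claim that $y_M\in Y_T$. By (3), the chain $\partial y_M-c$ is supported on the roots of the pigeons left unmatched by $M^+$. These pigeons lie outside $J(T)$.

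At least $p$ pigeons and $p/4$ holes lie outside $J(T)$. Their trees and mutual links form a connected subgraph of $X-T$. It has at least $p^2/4$ edges, and hence at least $p^2/(4\Delta)$ vertices. Components other than the giant have at most $2|T|/\beta\le p/\beta$ vertices. For $p>4\Delta/\beta$, this subgraph therefore lies in the giant, which proves the claim.

**Step 3: the intertwiner.** Put $S_0=S(u)$ and fix $M_0\in\mathcal M_{J(S_0)}$. By Lemma 4(2), there is $\kappa\in K$ with $y_{M_0}+\kappa=y_0$ on $S_0$.

Let $B$ be a block of length at most $r-|u|$. Choose $T\supseteq S_0\cup S(B)$ with $|T|\le p/2$, which is possible because $rs\le p/2$. Define
$$\Psi_B=\sum_{M\in\mathcal M_{J(T)}\text{ restricting to }M_0}\frac{w(M)}{w(M_0)}\;\varphi_{y_M+\kappa}\ :\ \mathbb F[B]\to\mathbb F[B'].$$
By (a), Step 2 and (6), this map does not depend on $T$.

For blocks $B_1,B_2$ of total length at most $r-|u|$, use $T=S_0\cup S(B_1)\cup S(B_2)$ for both. Every chain $y_M+\kappa$ in the sum lies in $Y_T$ and agrees with $y_0$ on $S_0$. Each term therefore satisfies (5), and so $\Psi_{B_2}L=L'\Psi_{B_1}$.

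**Step 4: invertibility.** Fix $y\in Y_{S(B)}$. By (a) and Lemma 4(2), we can write $\Psi_B=\varphi_y\circ\xi$ for an element $\xi$ of the group algebra $\mathbb F_p[K]$. By (6), the coefficients of $\xi$ sum to $1$.

The group $K$ is abelian and its exponent divides $p^2$. Applying the Frobenius map twice therefore gives $\xi^{p^2}=1$. Hence every $\Psi_B$ is invertible, and together these maps form an isomorphism of profiles. ∎

### B.11 Proof of Theorem 3: All fields together do not suffice

Take $q$ and $c$ as in (3), and put $G=G_0$ and $G'=G_c$. By Lemma 2, these graphs are connected and have different independence numbers. Moreover, $n\le mp^{2\Delta}=O(p^{2\Delta+3})$. With $\varepsilon=1/(2\Delta+4)$, we thus have $n^\varepsilon\le\beta p/4$ for large $m$.

Let $N$ be the largest number of cells in the run on $G$, and suppose $N^r\le2^{n^\varepsilon}$. For $s=(2/\beta)\log_2N$, we get $rs\le p/2$. Since $p=\Theta(m^{1/3})$ and $N\ge m$, condition (2) also holds for large $m$.

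Lemma 8 covers the fields of characteristic $p$, and Lemma 7 covers all others. The induction in Section B.8 now shows that the two runs remain aligned and return the same output. ∎
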